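# When Unlocking Encodes a Proof: The Square-Root Threshold for One-Sided Search with Restricted Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which masked pools to unlock can be as hard as any problem in PSPACE. We study one-sided search on $n$ items with an arbitrary, explicitly listed family of pools. For every $\varepsilon>0$, it is PSPACE-hard to distinguish optimal expected cost at most $n^{1/2+\varepsilon}$ from cost at least $n^{1-\varepsilon}$. This holds for independent targets when localization removes a target from later pools. It also holds for i.i.d. targets in classical adaptive group testing, where nothing is removed. The exponent is tight: a capped version of the one-step rule Exact-SL, previously analyzed under a chain condition, is a $(6\sqrt n+2)$-approximation for every pool family and every prior. Unless the counting hierarchy collapses, no polynomial-time planner with exact posterior access has a better exponent. Posterior access is itself essential. If learning parity with noise is hard, no polynomial-time policy has ratio $n^{1-\varepsilon}$, even when the prior places one uniform target in each of several disjoint blocks.

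## 1 Introduction

A pool that contains a target says nothing about its other members. When only certain pools are available, one part of a search may therefore have to be resolved before another can be searched efficiently.

Anonymous (2027) isolated this effect with a single known target that masks every large pool. That work introduced Exact-SL, which chooses between an informative pool and a likely singleton. Exact-SL is within a constant factor of optimal when the pools contain a chain that grows one item at a time. The same work gave a posterior-free controller, Fractional-SL, and analyzed it for nested prefixes. Its broader proposal is that local scores can capture the value of unlocking without a lookahead tree.

We determine how far that proposal extends. With an arbitrary pool family, the problem includes adaptive group testing with constrained pools and multiple-fault test sequencing (Cheraghchi et al., 2012; Shakeri et al., 2000). How much can the local rule lose? Can planning recover the loss? Can the posterior be dispensed with? The answers, as worst-case ratios to the optimal expected cost, are as follows.

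| Resources of the policy | Achievable | Not achievable |
|---|---|---|
| Polynomial time and exact posteriors | $O(\sqrt n)$, by Exact-SL | $n^{1/2-\varepsilon}$, unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\#\mathrm P}$ |
| Polynomial time alone | $n$, by individual testing | $n^{1-\varepsilon}$, if learning parity with noise is hard |

The main construction uses the hidden targets as a random oracle. Unlocking a region corresponds to sending a message in an interactive proof, and the responses it exposes supply the verifier's challenge. A searcher can always go back and try another message, but each attempt has a price. We arrange the prices so that cheating costs almost as much as testing every item.

**Contributions.** First, we prove PSPACE-hardness of approximation within $n^{1/2-\varepsilon}$ for independent targets (Theorem 1). The consequences cover rollout, tree search, and compact policies trained without any time limit (Corollary 2). Second, we prove a matching guarantee for Exact-SL with no condition on the geometry (Theorem 4). Third, we show that a polynomial-time substitute for the posterior cannot retain any ratio $n^{1-\varepsilon}$ (Theorem 5).

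**Relation to prior work.** For a single target, optimal search is the decision-tree problem, which has logarithmic approximation hardness (Chakaravarthy et al., 2007). Greedy guarantees are logarithmic in the inverse of the least hypothesis probability (Dasgupta, 2004), so they are vacuous for $n$ independent items. Du & Ko (1987) proved completeness results for exact, worst-case variants of group testing. Polynomial inapproximability is known for other adaptive problems with specially correlated priors (Golovin & Krause, 2011; Jiang et al., 2019). It is also known for precedence-constrained decision trees under a planted-subgraph conjecture (Szyfelbein & Dereniowski, 2026). We know of no earlier polynomial-factor hardness for adaptive group testing with independent items. Appendix F credits the proof techniques.

## 2 Problem Formulation and Policy Classes

An instance consists of a set $V$ of $n$ items, a prior $\mu$ for the target set $A\subseteq V$, and a *library*: an explicit list of pools that includes all singletons. A positive singleton *localizes* its item. Let $L$ be the set of localized targets. A pool $S$ answers

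$$\mathbf 1\{S\cap(A\setminus L)\ne\varnothing\}\quad\text{(removal protocol)},\qquad \mathbf 1\{S\cap A\neq\varnothing\}\quad\text{(persistent protocol)}.$$

Removal is the mechanism of Anonymous (2027), and persistence is classical group testing. In both protocols a policy may also query the *guard* $\mathbf 1\{A\ne L\}$. It stops when the transcript implies $L=A$. Let $\mathrm{OPT}$ be the least expected number of queries, and assume $\mathrm{OPT}\ge1$. Logarithms and entropies are natural unless a base is shown. With $\bar k=\mathbb E|A|$, identification and localization give

$$H(\mu)\le(\log 2)\,\mathrm{OPT},\qquad \bar k\le \mathrm{OPT}.\tag{1}$$

Write $p_t(S)$ for the posterior probability that $S$ answers 1, and $\rho_t(v)$ for the posterior probability that $v\in A$. A state is *presence-certified* if its transcript implies $A\neq L$.

Computational statements concern *block priors*. Here $V$ is partitioned into independent blocks, each containing at most one target, with listed rational probabilities. Singleton blocks give independent items. For a block prior, a $\#\mathrm P$ oracle computes $p_t$ and $\rho_t$ after any real or hypothetical transcript.

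We often use one routine. If the intervals of an ordered set $X$ can be tested, repeated binary search for the next target determines $A\cap X$ and localizes it in $O(1+|A\cap X|\log n)$ queries. We call this a *scan*.

## 3 Unlocking Can Encode an Interactive Proof

**Theorem 1 (Search with independent targets is PSPACE-hard to approximate).** *Fix $\varepsilon\in(0,1/2)$. There is a deterministic polynomial-time map from quantified Boolean formulas $\Phi$ to search instances with the following properties.*

1. *If $\Phi$ is true, a policy that never uses the guard has expected cost at most $n^{1/2+\varepsilon}$.*
2. *If $\Phi$ is false, every policy making at most $2n^{1-\varepsilon}$ queries names $A$ correctly with probability at most $1/10$. In particular, $\mathrm{OPT}\ge n^{1-\varepsilon}$.*

*This holds in the persistent protocol with i.i.d. items, and in the removal protocol with independent items.*

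The second property allows errors and does not require localization. The hardness therefore survives if the guard is withdrawn or the endpoint is weakened to identification.

*Proof sketch.* Give each gate of a monotone circuit its own region of items. Pools that search this region are masked by the regions of the gate's arguments. The region is cheap to resolve after its arguments and expensive otherwise.

Some connections are also masked by a *coin*, a region that is usable only by luck. The lucky coins act as a random hash function. They assign short labels to partial transcripts of the interactive proof for $\Phi$, and the labels serve as challenges. While labels are distinct, a monotone circuit can check every transcript without confusing two of them. We call this circuit a *station*. For a large parameter $b$, a station for a true formula accepts after few inputs. For a false formula, each input has only an $O(1/b)$ chance of breaking it.

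We connect $d$ levels of stations by expanders and multiply prices by $b$ at each level. Breaking the top station then costs about $b^d$ times the price of a bottom input, at whatever level the attack starts. An honest searcher buys at most $b$ bottom inputs. The top station unlocks a scan of all items. Target probability $b^{-d}$ makes the honest cost about $b^d$ and both $n$ and the cheating cost about $b^{2d}$. Appendices A and B give the construction and the full proof.

**Corollary 2 (Planning and training cannot improve the exponent).** *Fix $\delta\in(0,1/2)$ and either class of instances in Theorem 1.*

1. *Approximating $\mathrm{OPT}$ within $n^{1/2-\delta}$ is PSPACE-hard.*
2. *If a randomized polynomial-time policy with an oracle $\mathcal O$ has ratio $n^{1/2-\delta}$, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal O}$.*
3. *If every instance has a policy with this ratio that is computed by a polynomial-size circuit, then $\mathrm{PSPACE}=\mathrm{MA}$.*

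*Proof.* Take $\varepsilon=\delta/3$. The first claim is immediate. For a true formula, a policy with the stated ratio costs at most $n^{1-2\varepsilon}$ in expectation. It therefore finishes within $n^{1-\varepsilon}$ queries with probability $1-o(1)$. To decide $\Phi$, sample $A$, simulate that many queries, and accept if $L=A$. For the third claim, Merlin supplies the circuit. □

Taking $\mathcal O=\#\mathrm P$ covers every polynomial-time planner with exact posterior access. The resulting inclusion would collapse the counting hierarchy.

## 4 Exact Split–Localize Without a Chain

We apply the Exact-SL score of Anonymous (2027), with localization weight one, to the whole library. At a nonterminal state that is not presence-certified, query the guard. Otherwise maximize

$$G_t(S)=\begin{cases}h_2(p_t(S)),&|S|>1,\\ \rho_t(v),&S=\{v\},\ v\notin L,\end{cases}\tag{2}$$

where $h_2$ is binary entropy. We add a cap: after $n$ scored rounds, finish by individual testing.

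**Lemma 3 (A cheap continuation forces a split or a likely target).** *At a presence-certified state with optimal expected continuation cost $W$, some action has score at least $1/(4W)$.*

*Proof.* Suppose not. Give each query a default answer: 0 for an unlocalized singleton, 1 for the guard, and the likelier answer otherwise. Since $h_2(p)\ge\min\{p,1-p\}$, each default is wrong with probability less than $1/(4W)$ at the current state.

Follow an optimal deterministic continuation along default answers for at most $\lfloor2W\rfloor$ queries. This path localizes nothing, so each query on it keeps its current meaning. By a union bound, the actual run follows the path with probability greater than $1/2$. On that event a target remains, so the run makes more than $2W$ queries. Its expected cost then exceeds $W$, a contradiction. □

**Theorem 4 (Exact-SL has ratio $O(\sqrt n)$ on every geometry).** *For every library, every prior, and either protocol, capped Exact-SL has total cost $T$ satisfying*

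$$\mathbb E T\le4\sqrt{n\,\mathrm{OPT}\,(H(\mu)+\bar k)}+\bar k+1\le(6\sqrt n+2)\,\mathrm{OPT}.\tag{3}$$

*Proof.* Let $W_i$ and $g_i$ be the optimal continuation cost and the selected score at the $i$th scored round. Set both to zero if that round does not occur.

From any state, one valid continuation replays an optimal initial policy. If a replayed query contains a target already localized in reality but not in the replay, supply the answer 1. Every other query has the same answer in reality as in the replay. Averaging over states gives $\mathbb EW_i\le\mathrm{OPT}$.

A batch score is the conditional information gained, and a singleton score is the expected number of new localizations. Hence $\mathbb E\sum_i g_i\le H(\mu)+\bar k$, as in Nikpey et al. (2024) and Anonymous (2027). Let $T_+\le n$ count scored rounds. Lemma 3 and Cauchy–Schwarz give

$$\mathbb ET_+\le2\,\mathbb E\sum_{i=1}^n\sqrt{W_ig_i}\le2\sqrt{n\,\mathrm{OPT}\,(H(\mu)+\bar k)}.$$

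The final individual tests occur only when $T_+=n$, so they cost at most $T_+$. A localization separates any two guards. Thus $T\le2T_++|A|+1$, and Eq. 1 completes the proof. □

For independent items, Appendix C removes the guard at the cost of a factor $O(\sqrt{\log n})$. The exponent $1/2$ is therefore also tight for classical constrained group testing with posterior access.

**What determines the ratio.** Suppose masks can be bypassed, in the sense that every subset of a listed pool is admissible. Take independent marginals in $(0,1)$ and no guard. Every item must appear in some query, so $\mathrm{OPT}$ is at least the least number of pools covering $V$. Computing a greedy cover and scanning its disjoint parts gives ratio $O(\log n)$ in polynomial time. Unavoidable masking is thus what makes the ratio polynomial.

## 5 Search Without the Posterior

Theorem 4 invites a scalable version in the spirit of Fractional-SL. We rule one out under the following syndrome form of learning parity with noise (Blum et al., 1993; Fischer & Stern, 1996).

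**LPN assumption.** Let $e\in\mathbb F_2^z$ have i.i.d. Bernoulli$(1/16)$ entries, and let $M$ be a uniform $\lfloor 3z/4\rfloor\times z$ binary matrix. No randomized polynomial-time algorithm distinguishes $(M,Me)$ from $(M,\text{uniform})$ with non-negligible advantage.

**Theorem 5 (Individual testing has the optimal polynomial-time exponent).** *Assume LPN and fix $\varepsilon>0$. In either protocol, no randomized polynomial-time policy has ratio $n^{1-\varepsilon}$. This holds even when each block contains exactly one uniformly placed target.*

These priors describe a basic residual state of Fractional-SL: disjoint certified positive sets, with a target budget equal to their number.

*Proof idea.* Each target's position encodes a few secret-shared words. Pools spanning two blocks reveal the difference of two words while hiding the words themselves. A network of such pools reveals an LPN encryption of a password. The posterior determines the password, which unlocks a scan of all items. An efficient policy cannot recover it. Appendix D gives the full proof.

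**Conclusion.** Planning and inference each account for a factor of about $\sqrt n$ in one-sided search with restricted pools. Given the posterior, a one-step split–localize rule has the best exponent available to any efficient planner. Without the posterior, the worst-case exponent is that of individual testing. Substantially stronger guarantees require further assumptions, such as the chain condition.

## References

Anonymous. When a known answer unlocks search: Split–localize control for structured one-sided search. Submitted to ICLR, 2027.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. Rothblum, R. Rothblum, and D. Wichs. Fiat–Shamir: From practice to theory. *STOC*, 2019.

V. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. Mohania. Decision trees for entity identification: Approximation algorithms and hardness results. *PODS*, 2007.

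M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama. Graph-constrained group testing. *IEEE Trans. Inf. Theory*, 58(1), 2012.

A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. Wein, and I. Zadik. Statistical and computational phase transitions in group testing. *COLT*, 2022.

A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 26(2), 1997.

S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.

D.-Z. Du and K.-I Ko. Some completeness results on decision trees and group testing. *SIAM J. Algebraic Discrete Methods*, 8(4), 1987.

A. Fiat and A. Shamir. How to prove yourself. *CRYPTO*, 1986.

J.-B. Fischer and J. Stern. An efficient pseudo-random generator provably as secure as syndrome decoding. *EUROCRYPT*, 1996.

D. Golovin and A. Krause. Adaptive submodularity. *J. Artif. Intell. Res.*, 42, 2011.

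M. Gonen, M. Langberg, and A. Sprintson. Group testing on general set-systems. *ISIT*, 2022.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. *FOCS*, 2006.

S. Jiang, R. Garnett, and B. Moseley. Cost effective active search. *NeurIPS*, 2019.

D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.*, 79(1), 2013.

S. Micali. Computationally sound proofs. *SIAM J. Comput.*, 30(4), 2000.

H. Nikpey, S. Sarkar, and S. Saeedi Bidokhti. Group testing with general correlation using hypergraphs. *ISIT*, 2024.

C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021.

M. Shakeri, V. Raghavan, K. Pattipati, and A. Patterson-Hine. Sequential testing algorithms for multiple fault diagnosis. *IEEE Trans. Syst. Man Cybern. A*, 30(1), 2000.

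A. Shamir. IP = PSPACE. *J. ACM*, 39(4), 1992.

A. Shen. IP = PSPACE: Simplified proof. *J. ACM*, 39(4), 1992.

M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.

C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

## A The Unlocking Network

We use two published results.

**Fact 6 (Interactive proof; Shamir, 1992; Shen, 1992).** *For a quantified Boolean formula $\Phi$ of length $z$ and a prime $P$, there is a protocol with $m=\mathrm{poly}(z,\log P)$ steps. In step $i$ the prover sends a bit $c_i$ and receives a challenge $a_i\in\mathbb F_P$. The verdict is computed by a circuit constructible in time $\mathrm{poly}(z,\log P)$.*

1. *If $\Phi$ is true, some prover strategy is accepted for every challenge sequence.*
2. *If $\Phi$ is false, there is a set of doomed transcripts that contains the empty transcript and no accepted complete transcript. After an incomplete doomed transcript and any bit, at most $m$ challenges produce a transcript that is not doomed.*

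This is the usual protocol with each polynomial sent bit by bit and the challenges within a message ignored. A transcript is doomed when a check has failed or the current claim is false. The bound $m$ holds because distinct polynomials of degree at most $m$ agree at no more than $m$ points.

**Fact 7 (Expanders; from Guruswami et al., 2009, Theorem 1.3).** *Fix $\alpha>0$. Given $K\le N$, one can construct in time $\mathrm{poly}(N)$ a bipartite graph with $N$ left vertices, left degree $\Delta=(\log N)^{O_\alpha(1)}$, and at most $\Delta^2K^{1+\alpha}$ right vertices, in which any $k\le K$ left vertices have at least $k$ neighbors.*

**Parameters.** Put $d=\lceil26/\varepsilon\rceil$. Let $b$ be a power of two and $P$ a prime in $[b^5,2b^5]$. Let $\Delta$ bound the degree in Fact 7 for $\alpha=1/d$ and $N=b^{d+6}$. Choose $b$ polynomial in $z$ so that $(m\Delta)^d\le b$ and the verdict circuit has size at most $b$. We also take $b$ above any required constant depending on $\varepsilon$. Set

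$$q=b^d,\qquad B=b^{2d-1},\qquad \ell=\lceil3d\log b\rceil .$$

**Stations.** A station has an input gate, called a *cell*, for every $x=(i,a,c)\in[m]\times\mathbb F_P\times\{0,1\}$. We call $a$ its *source*. For each cell $x$ and each *label* $a'\in\mathbb F_P$, there is a *coin* $(x,a')$ and an *edge gate* $(x,a')$. A *path* is a sequence of edges

$$((1,0,c_1),a_1),\ ((2,a_1,c_2),a_2),\ \ldots,\ ((i,a_{i-1},c_i),a_i).$$

Its transcript is $(c_1,a_1,\ldots,c_i,a_i)$, and it is complete if $i=m$.

The station also contains a monotone circuit of fan-in two on its edge gates. For every label $a$, transcript bit position, and bit value, the circuit computes whether some complete path of true edges ends in $a$ and has that value in that position. Each such test is layered reachability and needs $O(mP^2)$ gates. For each $a$, the tests serve as the positive and negative literals of a copy of the verdict circuit, with negations pushed to the inputs and no constant gates. The station's *output* is the OR of these copies. It has two properties.

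- **(C1)** If the true edges contain an accepted complete path, the output is true.
- **(C2)** If the true edges have distinct labels and the output is true, they contain an accepted complete path.

The first follows from monotonicity. For the second, distinct labels allow at most one complete path ending in $a$. The copy for $a$ therefore receives either exactly that transcript or all zeros.

**Levels.** Level $d$ has one station, whose output is the *top gate*. For $j=d-1,\ldots,1$, apply Fact 7 with $K=b^{d-j}$ and place a level-$j$ station at each right vertex. This gives at most $b^{d-j+2}$ stations. Level $j+1$ has at most $b^{d+6}$ cells, so we can assign them distinct left vertices. Each such cell is the root of its own binary AND tree over the outputs of its neighbors. Cells and the gates of their trees are the *entry gates* of the cell's station.

A station has $O(m^2P^3\log P)$ gates and coins, which is at most $b^{16}$. At level $j$, assign *price* $b^{j-1}$ to entry gates, $b^j$ to other gates, and $b^{j+4}$ to coins.

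**Rules.** A rule has one or two *premises* and a gate as its *conclusion*. An AND gate has one rule, whose premises are its arguments. An OR gate has one rule for each argument. The edge gate $(x,a')$ has one rule, whose premises are the cell $x$ and the coin $(x,a')$. Level-1 cells have no rule.

**Regions and keys.** Each gate and coin has its own region of items and a list of subsets called *keys*. A coin is *lucky* if one of its keys is disjoint from $A$. Let $w$ denote the price.

*Removal protocol.* A gate has $bwq$ items, each a target with probability $1/q$. A coin has $\lceil4wq\log b\rceil$ items, each a target with probability $1/(wq)$. The only key is the whole region.

*Persistent protocol.* Every item is a target with probability $1/q$. A gate has $bw$ disjoint *chambers*, and a coin has $w/b^4$. A chamber consists of a *core* of $\lceil q\log w\rceil$ items and $8\ell$ *columns* of $q$ items each. A key is the core of a chamber together with any $\ell$ of its columns. A chamber is lucky if one of its keys is disjoint from $A$. Its core is target-free with probability at least $1/(2w)$, and each column is target-free with probability at least $1/4$. Hence a chamber is lucky with probability at least $1/(4w)$.

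In both protocols a coin is lucky with probability at least $b^{-4}/8$. Every region has between $q$ and $b^2wq$ items. Considering the top gate for the lower bound and summing over levels for the upper bound gives

$$b^{2d}\le n\le b^{2d+25},\qquad \mathbb E|A|\le n/q.\tag{4}$$

**Library.** Order $V$ so that regions are intervals. In addition to singletons, list the following pools, where $I$ may be empty.

- **(P1)** For each rule, the union of one key of each premise with an interval $I$ in the conclusion's region.
- **(P2)** In the persistent protocol, a key of a cell together with an interval $I$ in the region of one of its coins.
- **(P3)** A key of the top gate together with any interval $I$ of $V$.

A chamber has at most $2^{8\ell}=b^{O(d)}$ keys. The instance is therefore constructible in polynomial time.

## B Completeness and Soundness

**Lemma 8 (A true formula permits cheap search).** *If $\Phi$ is true, a policy without guards has expected cost at most $b^{d+26}$.*

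*Proof.* Except with probability $\mathrm{poly}(b)e^{-b/8}$, every cell has a lucky coin and, in the persistent protocol, every gate has a lucky chamber. If the policy encounters an exception, it tests all singletons. This adds $o(1)$ to its expected cost.

Call a gate *solved* once its region is known and its targets are localized. A solved gate has a known key that contributes no positive response. Under removal this is the whole region, and under persistence it is a key of a lucky chamber.

Once a cell is solved, the policy can determine which of its coins are lucky and find target-free keys for them. Under removal it uses (P1) with $I=\varnothing$. Under persistence it scans the coins using (P2). Whenever all premises of a rule are solved gates or known lucky coins, (P1) lets it scan, and so solve, the conclusion.

To solve a station's output, run the honest prover with $a_0=0$. At step $i$, solve the cell $(i,a_{i-1},c_i)$. At level 1 this is done by singletons. At higher levels it is done by recursively solving at most $\Delta$ outputs and then the AND tree. Choose a lucky coin of the cell, take its label as $a_i$, and solve that edge gate. The resulting path is accepted whatever the challenges were. By (C1), solving the true circuit gates in order solves the output.

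Solve the top gate in this way, and then scan $V$ using (P3). At most $(m\Delta)^d\le b$ level-1 cells are solved by singletons, at total cost at most $b^3q$. Each of the at most $n/q$ regions is otherwise processed at most once before the final scan. By Eq. 4, the expected total is at most $b^3q+O((n/q)\log n)\le b^{d+26}$. □

For the rest of this appendix, let $\Phi$ be false. Fix a policy making at most $B$ queries. We may assume it is deterministic and never repeats a singleton.

**The referee.** We run the policy against a referee who inspects $A$ gradually. An item is *exposed* once the referee has inspected it. Initially no item is exposed, all gates are *closed*, and all stations are *unbroken*. A singleton query exposes its item and is answered truthfully. The referee then applies the following steps one at a time until none applies, giving priority to (R3) and then (R4).

- **(R1) Forcing.** Under removal, a closed gate or a coin of an unbroken station is *forced* once $wq$ singletons in its region have been queried, where $w$ is its price. Such a coin is also forced by one positive singleton. Under persistence, a chamber not yet fully exposed is *visited* once $q$ of its singletons have been queried. The referee exposes it, and its gate or coin is forced if the chamber is lucky.
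- **(R2) Opening.** A gate opens if it is forced, or if all premises of one of its rules are open gates or lucky coins. Its region is then exposed.
- **(R3) Drawing.** When a cell of an unbroken station opens, the referee learns which of its coins are lucky. Under persistence it exposes their regions. Under removal it learns only this one bit per coin. The edges of the lucky coins become *present*.
- **(R4) Breaking.** A station breaks if one of its coins or non-entry gates is forced, if it has made $b$ draws, or if a draw is *bad* as defined below. All its gates then open and all its regions are exposed.

A label is *dangerous* for a draw at $(i,a,c)$ in any of three cases:

1. It is the source of an open cell of the station, including the current cell.
2. It labels an edge of the station that is already present.
3. A path of $i-1$ present edges ends in $a$, and extending its transcript by $c$ and this label gives a transcript that is not doomed. Here the empty path ends in $0$.

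A draw is bad if it has more than $b^2$ lucky coins or a lucky coin with a dangerous label.

The referee answers other queries, including guards, without inspecting anything. It gives the true answer if its knowledge determines that answer, and gives 1 otherwise. It *halts* as soon as some level $j$ has $b^{d-j}$ broken stations. In particular, it halts if the top station breaks.

Given the referee's knowledge, unexposed items are independent with their prior probabilities. The only exception is a drawn coin under removal, whose region is conditioned on being target-free or on not being target-free.

**Lemma 9 (An unbroken station rejects).** *In an unbroken station, present edges have distinct labels, every path of present edges is doomed, and the output is closed.*

*Proof.* Induct on draws, none of which is bad. The second danger condition keeps labels distinct. By the first, no present edge leaves a new label, so every new path ends with its only new edge. Its prefix is an old path and is doomed. The third condition makes the new path doomed as well.

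No non-entry gate has been forced. An open output would therefore mean that the circuit is true on the present edges. By (C2), there would be an accepted path, which cannot be doomed. □

**Lemma 10 (The referee's answers are almost always true).** *The probability of an incorrect answer before halting is $o(1)$. The probability that the referee does not halt and the policy names $A$ is also $o(1)$.*

*Proof.* Consider a key of a closed gate. Under removal it has at least $(b-1)wq\ge(\ell-1)q$ unexposed items. Under persistence it has at least $(\ell-1)q$ unexposed items if its chamber is unvisited. If the chamber was visited, it was unlucky, so the key contains an exposed target. In every case, a pool containing the key is negative with conditional probability at most

$$(1-1/q)^{(\ell-1)q}\le e\,b^{-3d}.\tag{5}$$

By Lemma 9, the top gate is closed before halting, so Eq. 5 covers (P3). The top gate also retains $(\ell-1)q$ unexposed items. Under persistence this holds because at most $B/q=b^{d-1}$ of its $b^{d+1}$ chambers are visited. Thus Eq. 5 also bounds the probability of a negative guard and the probability that a final guess equals $A$.

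It remains to consider pools in (P1) and (P2) whose gate keys all belong to open gates. If no coin is a premise, all their items are exposed. The same is true for an edge rule in a broken station. For an edge rule in an unbroken station, the coin has been drawn, and there are two cases.

- If the coin is lucky, the edge gate is open, and the coin's region is exposed or known to be target-free. The answer is determined.
- If the coin is unlucky, each of its keys contains a target. Under removal that target is unlocalized, since the coin is not forced. The answer is 1.

A union bound gives error probability at most $Be\,b^{-3d}=o(1)$. □

**Lemma 11 (Cheating is expensive at every level).** *The referee halts with probability $o(1)$.*

*Proof.* Let $F_w$ count the forced gates and coins of price $w$. We first show that

$$\mathbb EF_w\le\frac{3B}{qw}=\frac{3b^{d-1}}{w}.\tag{6}$$

Under persistence there are at most $B/q$ visits. Just before a chamber is exposed in a visit, its core has at least $q\log w-q$ unexposed items. It is therefore lucky with conditional probability at most $e/w$.

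Under removal, at most $B/(wq)$ objects are forced by the singleton count. A coin of an unbroken station has at least $wq$ unexposed items. Even if its region is known to contain a target, a new singleton there is positive with probability at most $(wq)^{-1}/(1-1/e)\le2/(wq)$. This proves Eq. 6.

Next, just before a draw, each coin of the cell is lucky with conditional probability at most $e\,b^{-4}$. Under removal it has at least $4wq\log b-wq$ unexposed items. Under persistence its visited chambers are unlucky, and each of the at most $w/b^4$ others is lucky with probability at most $e/w$.

By Lemma 9, the third danger condition involves at most one path, which is doomed. There are therefore at most $b+b^3+m\le2b^3$ dangerous labels. A union bound and Markov's inequality show that a draw is bad with conditional probability at most

$$2b^3\cdot eb^{-4}+\frac{P\cdot eb^{-4}}{b^2}\le\frac{11}{b}.$$

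Let $Y_j$ count broken stations and $Z_j$ count draws at level $j$, up to the end of the run. At most $Z_j/b$ stations break by making $b$ draws. Hence

$$\mathbb EY_j\le\mathbb EF_{b^j}+\mathbb EF_{b^{j+4}}+\frac{12}{b}\,\mathbb EZ_j.\tag{7}$$

Consider a cell that causes a draw. Either a gate in its own tree, possibly the cell itself, was forced, or all its neighboring outputs are open. In the second case all its neighbors are broken, by Lemma 9. Before halting, fewer than $b^{d-j+1}$ stations at level $j-1$ are broken. By Fact 7, a set of $y<b^{d-j+1}$ such stations cannot contain the neighborhoods of $y+1$ cells. With $Y_0=0$, it follows that

$$Z_j\le F_{b^{j-1}}+Y_{j-1}.\tag{8}$$

Combining Eqs. 6–8 gives $\mathbb EY_j\le42\,b^{d-1-j}+(12/b)\,\mathbb EY_{j-1}$. By induction, $\mathbb EY_j\le54^j\,b^{d-1-j}$. Markov's inequality bounds the halting probability by $d\,54^d/b=o(1)$. □

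*Full proof of Theorem 1.* For a true formula, Lemma 8 and Eq. 4 give cost at most $b^{d+26}\le n^{1/2+\varepsilon}$. For a false formula, couple the real run and the refereed run through the same $A$. They coincide until the referee errs or halts. By Lemmas 10 and 11, a policy with $B$ queries names $A$ with probability $o(1)$, which is below $1/10$ for large $b$. Finally, Eq. 4 gives $B\ge n^{1-26/(2d+25)}\ge2n^{1-\varepsilon}$. □

## C Removing the Guard

Assume independent items and no guard. Let $U_t$ be the set of unlocalized items with positive posterior probability, and let $\mu_t$ be the posterior. Choose the query that maximizes the expected decrease of

$$\Psi_t=H(\mu_t)+\mathbb E_{\mu_t}|A\setminus L|+\log(1+|U_t|),$$

again with a cap of $n$ rounds. Each term has nonnegative expected decrease under every query.

We claim that some query decreases $\Psi_t$ by at least $1/(8W)$ in expectation, where $W$ is the optimal continuation cost. Otherwise all scores in Eq. 2 are below $1/(4W)$. The argument of Lemma 3 then shows that the default path stops within $2W$ queries and is followed with probability greater than $1/2$. On that event $A=L$.

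By independence, $L\cup\{v\}$ is feasible for every $v\in U_t$. It must be distinguished from $L$, so the negative pools on the path cover $U_t$. One of them contains at least $|U_t|/(2W)$ items of $U_t$ and is negative with probability greater than $1/2$. A negative answer lowers the last term of $\Psi_t$ by at least $1/(4W)$. This proves the claim.

The proof of Theorem 4 now gives $\mathbb ET\le2\sqrt{8n\,\mathrm{OPT}\,\Psi_0}$. By Eq. 1, this is $O(\sqrt{n\log n})\,\mathrm{OPT}$.

## D Proof of the Inference Lower Bound

**A linear circuit.** Let $z$ be a power of two, $h=\log_2z$, and $\kappa$ a large integer constant. A *word* is an element of $\mathbb F_2^h$. Fix an $h\times r$ binary matrix $C$, with $r=O(h)$, in which every nontrivial row combination has weight at least $5h$. The Gilbert–Varshamov greedy construction finds one in time $\mathrm{poly}(z)$. A string $s\in\mathbb F_2^r$ *encodes* the word $Cs$.

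Given an LPN matrix $M$, let $M_1$ be its first $z/2$ rows and $M_2$ its next $\kappa h$ rows. For a *password* $\beta$ of $\kappa$ words, put

$$y=(M_1e,\ M_2e+\beta).$$

Compute $y$ by a circuit of $\Theta(z^2)$ nodes whose wires carry words and whose shape does not depend on $M$. Each node has at most three ports. Source nodes emit the words $(e_i,0,\ldots,0)$ and the words of $\beta$. Every other node applies a linear map to its input words. Unconnected output ports carry $y$, padded with zeros.

**The prior.** A *state* of a node assigns an $r$-bit string to each port so that the encoded words obey the node's map. The source of $e_i$ has four additional bits whose product is $e_i$. A password source may encode any word. The number of states of a node is a power of two and is at most $z^c$, for an absolute constant $c$.

Give each node a block of $z^{\kappa-1}$ items, divided equally among its states, with one uniform target. Thus $n=\Theta(z^{\kappa+1})$, and the targets select independent uniform states. In particular, $e$ has the LPN distribution, and $\beta$ and all words at input ports are independent and uniform. Given all words, the port strings are independent uniform encodings.

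**The library.** In addition to singletons, list three kinds of pools.

- For each wire, position $k\le r$, and bit $\sigma$, a *wire pool* contains the items of its two blocks whose string on that wire has $k$th bit $\sigma$.
- An *output pool* is defined in the same way for one unconnected output port.
- For each guess $\beta'$ and each possibly empty interval $I$ of $V$, a *password pool* contains $I$ and, for every $j\le\kappa$, the items of the $j$th password block whose word differs from $\beta'_j$.

The library has polynomial size. Before any localization, a password pool with $\beta'\neq\beta$ is positive. Password pools with $\beta'=\beta$ permit a scan of $V$.

**The optimum is small.** Let $s,s'$ be the selected strings at the two ends of a wire, and put $\delta=s+s'$. Both wire pools at position $k$ are positive exactly when $\delta_k=1$. Otherwise they reveal the common bit $s_k$. The wire pools therefore reveal exactly $\delta$ and the restriction of $s$ to the zeros of $\delta$.

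The word $C\delta$ is the discrepancy between the word sent and the word received. By linearity, the output words equal $y$ plus a known linear function of these discrepancies. Thus $O(z^2\log z)$ wire and output queries determine $y$.

Except with probability $2^{-\Omega(z)}$, the vector $e$ has weight at most $z/12$. There are at most $2^{0.42z}$ such vectors. Each one other than $e$ has the same image under a random $M_1$ with probability $2^{-z/2}$. Exhaustive search therefore recovers $e$, and hence $\beta$, except with probability $2^{-\Omega(z)}$. The policy checks its guess with $I=\varnothing$. It scans $V$ if the answer is negative and tests all singletons otherwise. Consequently $\mathrm{OPT}\le z^3$ for a $1-o(1)$ fraction of matrices $M$.

**The answers can be simulated from $y$.** The received words are independent and uniform. Proceeding in circuit order shows that the discrepancies are independent, uniform, and independent of $(e,\beta)$. Given all words, each $\delta$ is a uniform encoding of its discrepancy. Hence the strings $\delta$ are also independent, uniform, and independent of $(e,\beta)$.

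The columns of $C$ in the support of $\delta$ fail to span $\mathbb F_2^h$ only if a nontrivial row combination vanishes there. This has probability at most $2^h2^{-5h}=z^{-4}$. Given all words and all $\delta$, each $s$ is a uniform encoding of its word. If the columns span, every assignment to the zeros of $\delta$ has the same number of completions to such an encoding. The revealed bits of $s$ are then uniform, whatever the word is.

Given only $(M,y)$, a simulator can therefore draw the strings $\delta$ and the revealed bits uniformly, compute the output words, and encode them uniformly. Jointly with $(M,e,\beta)$, its answers to all wire and output pools are within total variation distance $O(z^{-2})$ of the true answers.

*Full proof of Theorem 5.* Run a polynomial-time policy for $B=z^{\kappa-c-2}$ queries in an ideal experiment. Answer wire and output pools truthfully, singletons by 0, and guards and password pools by 1. In either protocol, this agrees with the real run until the policy queries a target singleton or a password pool with $\beta'=\beta$.

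The ideal answers depend only on the states. Given the states, each target is uniform among at least $z^{\kappa-1-c}$ items. The probability of querying a target singleton is therefore at most $1/z$.

To bound the other event, consider a distinguisher with input $(M,u)$. It draws $\beta$ and sets $y=(u_1,u_2+\beta)$, where $u_1,u_2$ correspond to the rows of $M_1,M_2$. It runs the ideal experiment with simulated answers and accepts if the policy queries a password pool with $\beta'=\beta$. If $u$ is uniform, the policy's view is independent of $\beta$, so the acceptance probability is at most $B/z^\kappa=o(1)$. By LPN, it is also $o(1)$ when $u=Me$.

Thus, with probability $1-o(1)$, the real run localizes nothing in its first $B$ queries. For some $M$, the policy has expected cost at least $B/2$ while $\mathrm{OPT}\le z^3$. Its ratio is at least $z^{\kappa-c-5}/2$, which exceeds $n^{1-\varepsilon}$ for sufficiently large $\kappa$ and $z$. □

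## E Scope and Extensions

**Priors.** Theorem 1 is an unconditional reduction. Its removal version uses $d+1$ distinct marginals, and we do not prove the same gap for identical marginals under removal. Theorem 5 uses one target per block. We leave open whether a polynomial-time policy without a posterior oracle can attain ratio $n^{1/2+o(1)}$ for fully independent items.

**Geometry and noise.** The hard libraries have polynomial size but are specially designed. Particular geometries can admit much better ratios. All results assume noiseless responses.

## F Extended Related Work

**Hardness of testing and planning.** Gonen et al. (2022) prove hardness for nonadaptive group testing with a listed family of possible target sets. Coja-Oghlan et al. (2022) give low-degree evidence of an inference gap for random nonadaptive designs. Condon et al. (1997) use probabilistic proof systems to establish PSPACE-hardness of approximation for stochastic problems. Papadimitriou et al. (2021) obtain constant-factor PSPACE-hardness for online stochastic matching.

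**Proof ingredients.** Deriving challenges from a hash of the transcript is due to Fiat & Shamir (1986). Its use with a random oracle for general proofs follows Micali (2000), and doomed transcripts follow the round-by-round soundness of Canetti et al. (2019). Marx (2013) combines hashing with monotone simulation of circuits, and Umans (1999) amplifies approximation gaps with dispersers. Lemma 3 adapts the majority-path argument from greedy decision-tree analysis (Dasgupta, 2004). The wire pools in Appendix D are inspired by secure summation through anonymous shares (Ishai et al., 2006). The new steps are to realize the random oracle with the hidden targets, to charge for access to it through masking, and to amplify those charges until they match the split–localize guarantee.
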